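# How Small Can the Tables of an LNS Co-transformation Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logarithmic number system (LNS) with $f$ fractional bits commonly subtracts nearby numbers by *co-transformation*. The quantity $1-2^x$ is written as a sum of $k+1$ terms, each obtained from one table look-up, and the terms are combined by $k$ interpolations. Known schemes of this kind use tables with about $f/(k+1)$ address bits. For fixed $k$, we reduce the address width in each binary octave of $x$ to $f/P_k+O(1)$, where $P_k=\lfloor (k+1)(k+5)/4\rfloor$, and we prove a rigorous error bound. The co-transformation tables shrink from about $2^{f/2}$ to $2^{f/3+o(f)}$ words for one interpolation, and from about $2^{f/3}$ to $2^{f/5+o(f)}$ for two.

We then prove lower bounds for schemes in which each term is at most a constant times the result, and its logarithm is one table word, addressed by bits of $x$, plus a linear form in the bits. For $k\le3$, our width is optimal up to an additive constant. For every $k$, it is optimal in the same sense among schemes that magnify no bit shared by two tables. Without that restriction, its leading term is within a factor $4/3$ of optimal.

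## 1 Introduction

An LNS stores the logarithm of a number in fixed point, with $f$ fractional bits. Products and quotients are then cheap. Sums and differences need the Gaussian logarithms
$$\Phi^\pm(x)=\log_2(1\pm2^x),$$
which are supplied by an interpolator. Since $\Phi^-$ is singular at $0$, its interpolator covers only $x\le-1$. A co-transformation handles $-1<x<0$, at the price of extra tables and further calls to the interpolator.

Nguyen, Solovyev and Gopalakrishnan [1] proved an error bound for the co-transformation with three tables and two interpolations. To first order, their bound is $5\epsilon+2E$, where $\epsilon$ bounds the rounding error of a table word and $E$ bounds the interpolation error. In that scheme every bit of $x$ addresses one of the three tables, so the largest table has about $2^{f/3}$ words or more. We ask how far this size can be lowered with the same number of look-ups and interpolations.

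**Problem statement.** The scheme in [1] regroups $1-2^x$ into three terms, none much larger than the result. The logarithm of each term is a table word plus a linear form in the bits of $x$. We consider all regroupings of this type with $k+1$ terms and relative error $O(2^{-f})$. The address bits, table contents and linear forms are arbitrary, and may differ from one octave of $x$ to the next. We seek the least address width $w$.

A bit is *scaled* if a linear form magnifies it by more than a fixed constant. A scheme is *regular* if no bit that addresses two or more tables is scaled. In particular, every scheme with disjoint addresses is regular.

**Key results.** Fix $k\ge1$ and put
$$P_k=\left\lfloor\frac{(k+1)(k+5)}4\right\rfloor .$$

- There is a regular scheme with $w=f/P_k+O(1)$ (Theorem 5.3). For $k=1,2$, this width is reached using only $\Phi^+$, with error at most $\epsilon+kE+2^{2-P_kw}$ (Theorem 5.4).
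- Every regular scheme has $w\ge f/P_k-O(1)$. For $k\le3$, which includes the case studied in [1], regularity is not needed (Theorem 6.3).
- Every scheme, regular or not, has $w\ge\frac34f/P_k-O(1)$ (Theorem 6.3).
- A scheme with no scaled bit has $w\ge f/(k+1)-O(1)$ (Theorem 6.3). Scaling is therefore necessary to improve the known exponent.

| Interpolations $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Classical width | $f/2$ | $f/3$ | $f/4$ | $f/5$ | $f/6$ |
| Width in this paper | $f/3$ | $f/5$ | $f/8$ | $f/11$ | $f/15$ |

These results are asymptotic in $f$, and the interpolator's own tables are not counted. The construction saves table words at $f=52$ but not at $f=23$.

**Organization.** Section 2 reviews earlier work, and Section 3 defines the model. Section 4 explains both arguments informally. Section 5 gives the construction and its error bound, and Section 6 proves the lower bounds. Section 7 counts table words, and Section 8 concludes.

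## 2 Related Work

**First-order co-transformations.** Coleman [2] and Arnold, Bailey, Cowles and Winkel [3] split $x$ into two fields and use one interpolation, of $\Phi^-$ and $\Phi^+$ respectively. Their tables have about $2^{f/2}$ words. Vouzis, Collange and Arnold [4] survey and combine these methods.

**Second-order co-transformations.** Ismail and Coleman [5, 6] use three fields and two interpolations, which gives about $2^{f/3}$ words. This is the scheme analyzed in [1].

**Other treatments of the singularity.** Paliouras and Stouraitis [7] write $\Phi^-(x)$ as $\log_2(-x)$ plus a smooth function, and Popoff et al. [8] build an arithmetic unit on this decomposition. We take from this approach the idea of normalizing $x$. These designs interpolate additional functions. Johnson [9] evaluates exponentials and logarithms directly. Neither approach is of the type considered here.

**Sources of our techniques.** Recovering accuracy with a table that ignores the lowest bits is familiar from bipartite tables [10]. Our lower bound adapts the substitution method of algebraic complexity theory [11]. That method shows that a linear function of many bits, known as the $W$ tensor, is not a short sum of product functions (see [12]), although it is a limit of sums of two unbounded ones. We need a version that tracks errors and magnitudes, and that allows each term to depend arbitrarily on some of the bits.

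**Comparison.** We know of no earlier co-transformation with $k+1$ look-ups and $k$ interpolations whose table exponent is below $1/(k+1)$, and of no earlier lower bound for this problem.

## 3 Background and Notation

Write $x=-\delta$, where $\delta\in(0,1)$ is a multiple of $2^{-f}$. *Octave* $s$ consists of the inputs
$$\delta=\sigma\Big(1+\sum_{i=1}^{f-s}b_i2^{-i}\Big),\qquad \sigma=2^{-s},\quad b_i\in\{0,1\}.$$
We refer to a bit by its index $i$, and we always put $n=k+1$. Note that
$$P_k=n+\lfloor n^2/4\rfloor=\max_{a+m=n}(n+am),$$
where $a$ and $m$ range over nonnegative integers. We repeatedly use
$$y/2\le1-2^{-y}\le y\ln2,\qquad 2^y-1\le y\qquad(0\le y\le1).$$
In particular, $\sigma/2\le1-2^{-\delta}\le2\sigma$.

**Definition 3.1.** A *co-transformation of order $k$, width $w$ and constant $C\ge1$* specifies, in every octave, $n$ terms
$$A_j(b)=g_j\big((b_i)_{i\in S_j}\big)\cdot2^{\sum_{i\notin S_j}\lambda_{ji}b_i},\qquad |S_j|\le w. \tag{1}$$
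Here $g_j$ is any real function and the $\lambda_{ji}$ are any real numbers. For every input in the octave we require
$$\Big|\sum_{j=1}^nA_j-(1-2^{-\delta})\Big|\le C\sigma2^{-f},\qquad |A_j|\le C\sigma. \tag{2}$$

Term $j$ *holds* bit $i$ if $i\in S_j$. A bit is *shared* if at least two terms hold it. Bit $i$ is *scaled* if $|\lambda_{ji}|>C\sigma2^{-i}$ for some term $j$ that does not hold it. The scheme is *regular* if no shared bit is scaled.

Table $j$ stores $\log_2|g_j|$, with a sign and a zero flag. There are $f$ octaves, so all tables together have at most $nf2^w$ words.

**Why the terms are bounded.** The second condition in (2) reflects the purpose of the technique. Suppose the terms are combined by $k$ LNS additions and subtractions, and every argument of $\Phi^-$ is at most $-1$. Each result then has at least half the magnitude of its larger operand. So every term is at most $2^k$ times the final sum in magnitude.

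**The classical schemes.** Cut $\delta$ into consecutive bit fields $\delta_1,\dots,\delta_n$, and put $D_l=\delta_1+\dots+\delta_l$. Iterating the identity of [3] gives
$$1-2^{-\delta}=\sum_{l=1}^n(1-2^{-\delta_l})\,2^{-D_{l-1}}. \tag{3}$$
This scheme has width at most $\lceil f/n\rceil$ and no scaled bit.

With table spacings $\Delta_a,\Delta_b$ that are powers of two, Case 3 of [1] evaluates the variant
$$1-2^x=(1-2^{r_c})-2^x(1-2^{r_b})+2^{r_c}(1-2^{r_a}),$$
where $r_c=-\delta_1-\Delta_b$, $r_b=\delta_2-\Delta_b$ and $r_a=-\delta_3$. It also has no scaled bit. When $\delta_3=0$, [1] borrows one unit of $\Delta_a$ to avoid a zero term, whereas we allow zero terms.

**Error conventions.** We use the conventions of [1]. Fixed-point additions and multiplications by integers, including left shifts, are exact. A table word has error at most $\epsilon$. The interpolators $\tilde\Phi^\pm$ have error at most $E$ on the stated domain.

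## 4 Overview of the Two Arguments

### 4.1 The construction

Let $r$ be the low-order part of $\delta$. Its contribution to $1-2^{-\delta}$ is almost linear in $r$. The function $\tau2^{r/\tau}$ is also almost linear in $r$, with the same slope at $0$. If $\tau$ is a power of two comparable to $\sigma$, this function is no larger than a constant times the result, and its logarithm needs only a left shift of $r$. So $r$ need not address a table.

We spend $a$ terms on the first $a$ fields, as in (3). The other $m=n-a$ terms are exponentials in $r$, with coefficients tabulated on field $a+1$. The first group gives $aw$ correct bits, and each exponential gives $(a+1)w$ more. The total is $(n+am)w$.

### 4.2 The lower bound

If a term does not hold bit $i$, flipping that bit multiplies the term by a constant. A linear combination of the approximations at $b_i=0$ and $b_i=1$ then cancels the term. If the term responds strongly enough to the bit, this step loses only about $i$ bits of accuracy.

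We repeat the step until there is a bit to which no remaining term responds. The target still depends on that bit, so the error cannot be small. If $z$ terms survive and $m$ are cancelled, counting address bits shows that, in a regular scheme, each cancellation loses at most about $(z+1)w$ bits. The final bit has index at most about $zw$. The total is $(n+zm)w$, as in the construction.

## 5 Rigorous Error Bound of a Co-transformation with Smaller Tables

Fix $a,m\ge1$ with $a+m=n$, a width $w\ge1$, and a power of two $\Lambda\ge2$. In octave $s$, put
$$t=2^{-w},\qquad\tau=\sigma/\Lambda,\qquad\rho_p=\prod_{l=1}^p\Big(1+\frac\tau l\Big),\qquad\rho=\rho_m .$$
Split
$$\delta=\delta_1+\dots+\delta_a+d+r.$$
The field $\delta_1$ contains the leading one and the first $w$ bits. Each of $\delta_2,\dots,\delta_a,d$ contains the next $w$ bits, and $r$ contains the rest. Missing bits are read as zero. With $D_l=\delta_1+\dots+\delta_l$, we have
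$$\delta-\delta_1<\sigma t,\qquad d+r<\sigma t^a,\qquad r<\sigma t^{a+1}.$$

The terms are
$$
\begin{aligned}
A_1&=1-\rho\,2^{-\delta_1},\\
A_l&=\rho\,(1-2^{-\delta_l})\cdot2^{-D_{l-1}} &&(2\le l\le a),\\
A_{a+j}&=G_j(d)\cdot2^{-D_a+jr/\tau} &&(1\le j\le m),
\end{aligned}\tag{4}
$$
where
$$G_j(d)=(-1)^{j-1}\sum_{p=j-1}^{m-1}\binom p{j-1}\big(\rho-\rho_p2^{-d}\big).$$

These terms have the form (1). Since $j/\tau$ is an integer, their linear forms are computed exactly. Only the bits of $d$ can be shared, and they occur in no linear form, so the scheme is regular.

Lemma 5.1 bounds the truncation error.

**Lemma 5.1.** Let $R=2^{r/\tau}$. Then $(1-2^{-\delta})-\sum_jA_j=(-1)^m\omega$, where
$$0\le\omega\le\rho\,2^{-D_a}\,R\,(R-1)^m\,(d+r)\ln2 .$$

*Proof.* The first $a$ terms telescope to $1-\rho2^{-D_a}$. Define
$$\psi(y)=\rho\,y^{-1}-2^{-d}y^{-1-\tau}.$$
Since $R^{-\tau}=2^{-r}$,
$$(1-2^{-\delta})-\sum_{l\le a}A_l=2^{-D_a}(\rho-2^{-d-r})=2^{-D_a}R\,\psi(R).$$
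Differentiation gives
$$\frac{\psi^{(p)}(y)}{p!}=(-1)^py^{-1-p}\big(\rho-\rho_p2^{-d}y^{-\tau}\big).$$
By the binomial theorem,
$$\sum_{j=1}^mA_{a+j}=2^{-D_a}R\sum_{p=0}^{m-1}\big(\rho-\rho_p2^{-d}\big)(1-R)^p .$$
The last sum is the Taylor polynomial of $\psi$ at $1$ of degree $m-1$, evaluated at $R$. Because $\rho_m=\rho$, Lagrange's form of the remainder gives, for some $y\in[1,R]$,
$$\omega=\rho\,2^{-D_a}R\,(R-1)^m\,y^{-1-m}\big(1-2^{-d}y^{-\tau}\big).$$
Finally, $0\le1-2^{-d}y^{-\tau}\le1-2^{-d-r}\le(d+r)\ln2$. ∎

For $m\ge2$, some terms are negative. Lemma 5.2 shows that a large enough $\Lambda$ makes the first term dominate all the others.

**Lemma 5.2.** Suppose $2^w\ge\Lambda\ge16(m+1)3^m$. Then
$$\frac{7\sigma}{16}\le A_1\le2\sigma,\qquad\sum_{j\ge2}|A_j|\le\frac\sigma{16},\qquad\omega\le2\sigma\Lambda^m2^{-(n+am)w}.$$

*Proof.* As a function of $\tau\in[0,1]$, $\rho$ is convex, with values $1$ and $m+1$ at the endpoints. Hence $\rho\le1+m\tau$, and
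$$2\sigma\ge A_1\ge(1-2^{-\sigma})-m\tau\ge\sigma/2-\sigma/16.$$
In particular, $\rho2^{-D_a}\le\rho2^{-\delta_1}<1$.

The hypothesis gives $\delta-\delta_1<\sigma t\le\tau$. Therefore $R\le2$, and
$$0\le\sum_{l=2}^aA_l=\rho2^{-\delta_1}\big(1-2^{-(D_a-\delta_1)}\big)\le\tau,$$
with every summand nonnegative. For $p<m$,
$$0<\rho-\rho_p2^{-d}\le(\rho-1)+(1-2^{-d})\le(m+1)\tau.$$
It follows that
$$\sum_{j=1}^m|A_{a+j}|\le R\,(m+1)\tau\sum_{p<m}(1+R)^p\le(m+1)(3^m-1)\tau .$$
Adding the two estimates gives $\sum_{j\ge2}|A_j|\le(m+1)3^m\tau\le\sigma/16$.

The bound on $\omega$ follows from Lemma 5.1, using $R-1\le r/\tau<\Lambda t^{a+1}$ and $a+m(a+1)=n+am$. ∎

To evaluate the scheme, let $v_j$ be the rounded table word of term $j$ plus its linear form. Set $u_1=v_1$ and
$$u_j=u_{j-1}+\tilde\Phi^\pm(v_j-u_{j-1})\qquad(2\le j\le n),$$
where the sign is that of $A_j$. If $A_j=0$, set $u_j=u_{j-1}$. Theorem 5.3 accounts for all the errors.

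**Theorem 5.3.** Suppose $2^w\ge\Lambda\ge16(m+1)3^m$. Suppose also that both interpolators have error at most $E$ on $(-\infty,-1]$, and that $\epsilon+kE\le1/2$. Then every computed interpolator argument is less than $-1$, and
$$|u_n-\Phi^-(x)|\le\tfrac95(\epsilon+kE)+8\Lambda^m2^{-(n+am)w}.$$
Moreover, for each fixed $k\ge1$, the terms (4) give a regular co-transformation with $C=2$ and $w=f/P_k+O(1)$.

*Proof.* Put $\theta=\epsilon+kE$. We show by induction on $j$ that
$$2^{u_j}=\sum_{l\le j}A_l2^{\theta_{jl}}\quad\text{with}\quad|\theta_{jl}|\le\epsilon+(j-1)E.$$
This is clear for $j=1$, and a zero term changes nothing. Assume it holds for $j-1$. Lemma 5.2 and $\theta\le1/2$ give
$$2^{u_{j-1}}\ge2^{-\theta}A_1-2^\theta A_1/7\ge\tfrac5{14}2^\theta A_1\ge\tfrac52\,2^{v_j}.$$
Thus $v_j-u_{j-1}<-1$, and the interpolator's bound applies. It gives $2^{u_j}=2^e(2^{u_{j-1}}\pm2^{v_j})$ with $|e|\le E$, which completes the induction.

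Now let $F(y)=\log_2\sum_lA_l2^{y\theta_{nl}}$ for $y\in[0,1]$. The magnitudes of the summands with $l\ge2$ add up to at most $2/7$ of the first summand. Hence
$$|F'(y)|\le\theta\,\frac{1+2/7}{1-2/7}=\frac95\theta,$$
and so $|u_n-\log_2\sum_lA_l|\le9\theta/5$.

Both $\sum_lA_l$ and $1-2^{-\delta}$ are at least $3\sigma/8$. Their base-two logarithms therefore differ by at most
$$\frac{8\omega}{3\sigma\ln2}\le8\Lambda^m2^{-(n+am)w}.$$

For the last statement, take $m=\lfloor n/2\rfloor$, so that $n+am=P_k$. Take the least admissible $\Lambda$, and
$$w=\max\big(\log_2\Lambda,\ \lceil(f+m\log_2\Lambda)/P_k\rceil\big).$$
Lemma 5.2 then gives (2) with $C=2$. ∎

For $k\le2$, the choice $m=1$ already attains $P_k=2k+1$. Theorem 5.4 gives better constants for that choice.

**Theorem 5.4.** Take $m=1$, $a=k$, $\Lambda=2$ and any $w\ge1$. Then all terms in (4) are nonnegative. Combine the nonzero terms by the LNS addition $(u,v)\mapsto\max(u,v)+\tilde\Phi^+(-|u-v|)$, where $\tilde\Phi^+$ has error at most $E$ on $(-\infty,0]$. The result differs from $\Phi^-(x)$ by at most
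$$\epsilon+kE+2^{2-(2k+1)w}.$$

*Proof.* Here $\rho=1+\sigma/2<2^\sigma$, so $A_1>0$ and $\rho2^{-D_a}<1$. The other terms are nonnegative by inspection. As above, the result equals $\log_2\sum_lA_l2^{\theta_l}$ with $|\theta_l|\le\epsilon+kE$. By nonnegativity, it is within $\epsilon+kE$ of $\log_2\sum_lA_l$.

Put $y=r/\tau$, so that $y<2t^{k+1}\le1/2$. Convexity on $[0,1/2]$ gives
$$R(R-1)=4^y-2^y\le2(2-\sqrt2)\,y.$$
Since $\sigma\le1/2$, concavity gives $1-2^{-\delta}\ge1-2^{-\sigma}\ge(2-\sqrt2)\sigma$. By Lemma 5.1,
$$0\le\log_2\sum_lA_l-\Phi^-(x)\le\frac{\omega}{(1-2^{-\delta})\ln2}\le2y\,t^k\le4t^{2k+1}.\qquad∎$$

> **Example: one interpolation for three fields.** For $k=1$, the two LNS operands are
> $$v_1=\log_2\!\big(1-(1+\tfrac\sigma2)2^{-\delta_1}\big),\qquad v_2=\log_2\!\big(1+\tfrac\sigma2-2^{-d}\big)-\delta_1+2^{s+1}r.$$
> Take $w=3$ and $\delta=2^{-3}\cdot(1.011\,101\,110)_2$, and ignore rounding. Address $011$ gives $v_1\approx-4.1372$. Address $101$ gives the word $-3.8521$, and so $v_2\approx-4.0006$. The field $110$ is only shifted. One LNS addition returns $-3.0672$, while $\Phi^-(-\delta)\approx-3.0686$. The difference is below the bound $2^{-7}$.

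## 6 Rigorous Lower Bounds on the Address Width

Fix $n$ and $C$. In this section, $U\lesssim V$ means $U\le V+O(1)$, with an additive constant that depends only on $n$ and $C$. Define
$$B_0=C,\qquad B_l=2nB_{l-1}+3+n2^n,\qquad c=\frac{2^{-n-3}}{nB_n},\qquad N=n(n+1)2^n.$$
We use only one octave: the least $s$ with $\sigma=2^{-s}\le c^N/(2C)$. This $s$ is a constant.

We may assume that $f-s\ge nw+n+1$. Otherwise $f\lesssim nw$, which implies every bound in Theorem 6.3. Under this assumption, at least $n+1$ bits have no holder.

**Representative bits.** Let $H(i)$ be the set of terms that hold bit $i$. For every $H\subseteq\{1,\dots,n\}$, take the $n+1$ smallest bits with $H(i)=H$, or all such bits if there are fewer. Call the resulting set $Q$.

For $i\notin S_j$, put $\mu_{ji}=2^{\lambda_{ji}}-1$. There are at most $N$ numbers $2^i|\mu_{ji}|$ with $i\in Q$. So one of the intervals $[c^{p+1},c^p)$, $0\le p\le N$, contains none of them. Let $\kappa=c^p$ for such a $p$. For every $i\in Q\setminus S_j$, exactly one of the following holds:
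$$|\mu_{ji}|\ge\kappa2^{-i}\qquad\text{or}\qquad|\mu_{ji}|<c\kappa2^{-i}. \tag{5}$$
In the first case, we call term $j$ *sensitive* to bit $i$.

If some term is sensitive to a bit, that bit is scaled. Indeed, $|\lambda_{ji}|\le C\sigma2^{-i}$ implies $|\mu_{ji}|\le|\lambda_{ji}|<\kappa2^{-i}$.

**The selection procedure.** At stage $l=1,2,\dots$, we have a set $J_l$ of surviving terms, starting with $J_1=\{1,\dots,n\}$. The *available* bits are those of $Q\setminus\{i_1,\dots,i_{l-1}\}$. An available bit is:

- *usable* if at most one term of $J_l$ holds it and some term of $J_l$ is sensitive to it;
- *idle* if no term of $J_l$ holds it or is sensitive to it.

Stage $l$ proceeds as follows.

1. Let $i_l$ be the smallest usable bit, or $\infty$ if there is none.
2. If some idle bit is smaller than $\max(i_1,\dots,i_l)$, stop. Put $m=l-1$, and let $i_*$ be the smallest idle bit.
3. Otherwise, choose $j_l\in J_l\setminus H(i_l)$ with $|\mu_{j_li_l}|$ maximal. Put $J_{l+1}=J_l\setminus\{j_l\}$.

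Step 3 removes a term, so it runs at most $n$ times. Hence some bit with no holder is always available, and such a bit is usable or idle. In particular, $i_l=\infty$ forces a stop. The procedure is therefore well defined, and it stops with $m\le n$.

Lemma 6.1 bounds the accuracy of the scheme in terms of the selected bits.

**Lemma 6.1.** $f\lesssim i_1+\dots+i_m+i_*$.

*Proof.* Put
$$\eta_l=C2^{-f}\prod_{q\le l}\frac{3\cdot2^{i_q}}\kappa .$$
Since $\kappa\ge c^N$, it suffices to prove that $\eta_m\ge2^{-n-4-i_*}$. We may assume $\eta_m\le1$, and then $\eta_l\le1$ for all $l\le m$.

Let $X=2^{-\delta}\in[1/2,1]$. We claim that for $0\le l\le m$, on the inputs with $b_{i_1}=\dots=b_{i_l}=0$, there is an identity
$$\sum_{j\in J_{l+1}}A_j^{(l)}=\frac{1-\beta_lX}\sigma+e_l. \tag{6}$$
Here each $A_j^{(l)}$ has the form (1), with the original $S_j$ and $\lambda_{ji}$ on the remaining bits, $\beta_l$ does not depend on the input, and
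$$2^{-l}\le\beta_l\le2^l,\qquad\Big|\frac{1-\beta_lX}\sigma\Big|\le\frac{2+l2^n}\kappa,\qquad|e_l|\le\eta_l,\qquad|A_j^{(l)}|\le\frac{B_l}\kappa. \tag{7}$$
For $l=0$, take $A_j^{(0)}=A_j/\sigma$ and $\beta_0=1$, and use (2).

For a bit $i$ and a function $F$, write $F^0=F|_{b_i=0}$ and $\partial F=F|_{b_i=1}-F^0$. If term $j$ does not hold $i$, then $\partial A_j^{(l)}=\mu_{ji}(A_j^{(l)})^0$. Also,
$$\partial X=-\xi_iX^0,\qquad\text{where }\ \xi_i=1-2^{-\sigma2^{-i}}\in[\sigma2^{-i-1},\ \sigma2^{-i}].$$

To pass from $l-1$ to $l$, take $i=i_l$ and $\mu=\mu_{j_li}$, so that $|\mu|\ge\kappa2^{-i}$. Apply the linear operator
$$F\longmapsto F^0-\partial F/\mu$$
to (6). Its effect on each part is as follows.

- *The target.* We get $\beta_l=\beta_{l-1}(1+\xi_i/\mu)$, where $|\xi_i/\mu|\le\sigma/\kappa\le1/2$. The target changes by at most $2^n/\kappa$.
- *The error.* Its bound is multiplied by $1+2/|\mu|\le3\cdot2^i/\kappa$.
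- *A term that does not hold $i$.* It is multiplied by $1-\mu_{ji}/\mu$, which lies in $[0,2]$ by the choice of $j_l$. Term $j_l$ vanishes.
- *A term that holds $i$.* Only its function $g_j$ changes. There is at most one such term, because $i$ is usable. Solving the new identity for this term bounds it by
$$\frac{2nB_{l-1}}\kappa+\frac{2+n2^n}\kappa+1\le\frac{B_l}\kappa .$$

This proves (6) and (7).

Finally, take $l=m$ and apply $\partial$ for the idle bit $i_*$:
$$\sum_{j\in J_{m+1}}\mu_{ji_*}\big(A_j^{(m)}\big)^0=\frac{\beta_m\xi_{i_*}X^0}\sigma+\partial e_m .$$
By (5) and (7), the left side has magnitude at most $ncB_n2^{-i_*}=2^{-n-3-i_*}$. The first term on the right is at least $2^{-n-2-i_*}$. Hence $2\eta_m\ge2^{-n-3-i_*}$. ∎

Lemma 6.2 shows that almost all bits before a selected bit must be address bits. Put
$$Z=J_{m+1},\qquad z=|Z|=n-m,\qquad S_Z=\bigcup_{j\in Z}S_j .$$
For a regular scheme, put $W_l=\emptyset$ for all $l$. Otherwise, let $W_l$ be the set of bits held by at least two of $j_l,\dots,j_m$. In both cases, $W_l=\emptyset$ for $l\ge m$.

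**Lemma 6.2.**
$$i_l\lesssim|S_Z\cup S_{j_m}\cup W_l|\qquad(1\le l\le m), \tag{8}$$
$$\min(i_l,i_*)\lesssim|S_Z\cup W_l|\qquad(1\le l\le m+1). \tag{9}$$

*Proof.* Consider a bit $i\in Q\setminus\{i_1,\dots,i_m\}$ with $i<i_l$ and $i\notin S_Z\cup W_l$. It is available at every stage.

We first show that no term of $J_l$ is sensitive to $i$. Suppose one is. Since $i<i_l$, the bit is not usable at stage $l$, so it has two holders in $J_l$. Neither is in $Z$, so both are among $j_l,\dots,j_m$. In a regular scheme this is impossible, because $i$ would be shared and scaled. In any other scheme it gives $i\in W_l$, a contradiction.

It follows that $i$ is idle at stage $m+1$, so $i\ge i_*$. If $l\le m$, then also $i\in S_{j_m}$. Otherwise $i$ would be idle at stage $m$ and smaller than $i_l$, and the procedure would have stopped at that stage.

So every bit of $Q\setminus\{i_1,\dots,i_m\}$ that is smaller than the left side of (8) or (9) belongs to the set on the corresponding right side.

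The same holds for a bit $i\notin Q$. For such a bit, $Q$ contains $n+1$ smaller bits with the same holders, and one of them is not among $i_1,\dots,i_m$. Membership in the sets in (8) and (9) depends only on the holders.

Thus there are at most $m\le n$ exceptions, and counting proves both inequalities. ∎

Theorem 6.3 combines the two lemmas.

**Theorem 6.3.** Consider a co-transformation of order $k\ge1$, width $w$ and constant $C$. Up to additive constants that depend only on $k$ and $C$:

1. If no bit is scaled, then $f\lesssim(k+1)w$.
2. If the scheme is regular, then $f\lesssim P_kw$.
3. In all cases, $f\lesssim\frac43P_kw$.
4. If $k\le3$, then $f\lesssim P_kw$ in all cases.

*Proof.* The stopping rule gives $i_*<i_l$ for some $l\le m+1$. Since $W_l\subseteq W_1$, inequality (9) yields
$$i_*\lesssim zw+|W_1|. \tag{10}$$
If $m=0$, Lemma 6.1 gives $f\lesssim nw$, and all four parts hold. We therefore assume $m\ge1$ in parts 2 to 4.

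*Part 1.* No term is sensitive to any bit, so $m=0$.

*Part 2.* All $W_l$ are empty. So $i_l\lesssim(z+1)w$ for $l\le m$, and $i_*\lesssim zw$. Lemma 6.1 gives
$$f\lesssim\big(m(z+1)+z\big)w=(n+zm)w\le P_kw.$$

*Part 3.* Put $h(q)=q/2$ for $q\ge2$, and $h(0)=h(1)=0$. Among any $q$ terms, at most $h(q)w$ bits have two or more holders. Every bit of $W_l\setminus S_{j_m}$ has two holders among $j_l,\dots,j_{m-1}$. So (8) gives
$$i_l\lesssim\big(z+1+h(m-l)\big)w. \tag{11}$$
By (9), $\min(i_m,i_*)\lesssim zw$. By (10) and (11), $\max(i_m,i_*)\lesssim(z+\max(1,m/2))w$. Thus
$$i_m+i_*\lesssim\big(2z+\max(1,m/2)\big)w. \tag{12}$$

Add (12) to the inequalities (11) for $l<m$, and apply Lemma 6.1. For $m\le2$, the result is $f\lesssim(n+zm)w\le P_kw$. For $m\ge3$, it is
$$f\lesssim\Big(n+zm+\frac{m^2+m-6}4\Big)w. \tag{13}$$
We have $zm+m^2/4=nm-3m^2/4\le n^2/3$. So the coefficient in (13) is at most
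$$\frac{n^2}3+\frac{5n}4-\frac32\le\frac{n^2+4n-1}3\le\frac43P_k .$$

*Part 4.* Only the cases $3\le m\le n\le4$ remain. For $(n,m)=(3,3)$, the coefficient in (13) is $4.5<P_2=5$. For $(n,m)=(4,4)$, it is $7.5<P_3=8$.

Let $(n,m)=(4,3)$, so that $z=1$. By (11), $i_1\lesssim3w$ and $i_2,i_3\lesssim2w$.

- Suppose $i_*<i_2$. Then $\max(i_3,i_*)\lesssim2w$ and $\min(i_3,i_*)\lesssim w$. Lemma 6.1 gives $f\lesssim8w$.
- Suppose $i_2\le i_*$. Then (9) gives $i_2\lesssim w+|S_{j_2}\cap S_{j_3}|$. Since $W_1\subseteq S_{j_2}\cup S_{j_3}$, inequality (8) gives $i_1\lesssim w+|S_{j_2}\cup S_{j_3}|$. Hence $i_1+i_2\lesssim4w$. With (12), Lemma 6.1 gives $f\lesssim7.5w$. ∎

Corollary 6.4 relaxes Definition 3.1. Every term may now use every look-up, and its linear form may have tabulated coefficients, as it could if multipliers were available.

**Corollary 6.4.** Suppose that (2) holds in every octave for $k+1$ terms of the form
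$$A_j=g_j(b_S)\cdot2^{\sum_{i\notin S}\lambda_{ji}(b_S)\,b_i},$$
where $b_S=(b_i)_{i\in S}$ and $|S|\le L$. Then $f\lesssim(k+2)L$.

*Proof.* In the octave chosen above, set the bits of $S$ to zero. If fewer than $n+1$ bits remain, then $f\lesssim L$. Otherwise, the terms have the form (1) on the remaining bits, with no holders. The selection procedure and the proof of Lemma 6.1 apply unchanged, with $Q$ consisting of the first $n+1$ remaining bits. Each of $i_1,\dots,i_m,i_*$ is at most $L+n+1$, and there are at most $n+1$ of them. ∎

With $k+1$ look-ups of $w$ input bits each, this gives $w\ge f/((k+1)(k+2))-O(1)$. So the optimal exponent has order $1/k^2$ in this larger class as well.

## 7 Table Sizes at Fixed Precision

Our construction has separate tables for each octave, whereas the classical schemes share their tables between octaves. This costs a factor of at most $f$, which matters at low precision.

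Summing over octaves, table $l$ of Theorem 5.4 has
$$(f-lw+1)2^w+(l-1)w-1$$
words when $lw\le f$. The table below compares the totals with those of balanced classical schemes, which have no truncation error. These are word counts, not hardware measurements.

| $f$ | $k$ | Classical words | $w$ | Words in Theorem 5.4 | Truncation bound |
|---|---|---|---|---|---|
| 23 | 2 | 640 | 5 | 1,356 | $2^{-23}$ |
| 52 | 1 | 134,217,728 | 18 | 13,631,504 | $2^{-52}$ |
| 52 | 2 | 524,288 | 11 | 190,494 | $2^{-53}$ |

The additive constants in Section 6 are large. The lower bounds determine exponents, but they give no useful restriction at these precisions.

## 8 Concluding Remarks

### 8.1 Contribution

Within Definition 3.1, the table exponent of the three-table, two-interpolation scheme analyzed in [1] can be lowered from $1/3$ to $1/5$, and no further. The optimal exponents for one and three interpolations are $1/3$ and $1/8$. For every $k$, the optimal exponent of regular schemes is $1/\lfloor(k+1)(k+5)/4\rfloor$.

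### 8.2 Future Directions

**Scaled shared bits.** We do not know whether a scheme that is not regular can beat $1/P_k$ when $k\ge4$. The obstacle is in Lemma 6.1: two terms that hold the same bit could grow large while cancelling each other.

**Sharing and addressing.** Sharing tables between octaves could remove the factor $f$ and make the construction useful at lower precision. Tables addressed by computed values, rather than by bits of $x$, are not covered by our lower bounds.

## References

[1] T. S. Nguyen, A. Solovyev and G. Gopalakrishnan. Rigorous error analysis for logarithmic number systems. arXiv:2401.17184, 2024.

[2] J. N. Coleman. Simplification of table structure in logarithmic arithmetic. *Electronics Letters* 31(22), 1995.

[3] M. G. Arnold, T. A. Bailey, J. R. Cowles and M. D. Winkel. Arithmetic co-transformations in the real and complex logarithmic number systems. *IEEE Transactions on Computers* 47(7), 1998.

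[4] P. D. Vouzis, S. Collange and M. G. Arnold. A novel cotransformation for LNS subtraction. *Journal of Signal Processing Systems* 58, 2010.

[5] R. C. Ismail and J. N. Coleman. ROM-less LNS. *IEEE Symposium on Computer Arithmetic*, 2011.

[6] R. C. Ismail. *Fast, Area-Efficient 32-Bit LNS for Computer Arithmetic Operations.* PhD thesis, Newcastle University, 2012.

[7] V. Paliouras and T. Stouraitis. A novel algorithm for accurate logarithmic number system subtraction. *IEEE International Symposium on Circuits and Systems*, 1996.

[8] Y. Popoff, F. Scheidegger, M. Schaffner, M. Gautschi, F. K. Gürkaynak and L. Benini. High-efficiency logarithmic number unit design based on an improved cotransformation scheme. *Design, Automation and Test in Europe*, 2016.

[9] J. Johnson. Efficient, arbitrarily high precision hardware logarithmic arithmetic for linear algebra. arXiv:2004.09313, 2020.

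[10] D. Das Sarma and D. W. Matula. Faithful bipartite ROM reciprocal tables. *IEEE Symposium on Computer Arithmetic*, 1995.

[11] P. Bürgisser, M. Clausen and M. A. Shokrollahi. *Algebraic Complexity Theory.* Springer, 1997.

[12] M. Gharahi. Classifying entanglement by algebraic geometry. arXiv:2408.12265, 2024, Section 6.2.
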